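# Geodesic Concavity without Augmentation: A Fisher–Rao Characterization of Gaussian, Student and Pearson II Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hosseini and Sra make the Gaussian log-likelihood geodesically concave by adding a coordinate to the data and a parameter to the model. We ask whether the model's own Fisher–Rao geometry already provides this concavity, and which other models share the property. We answer the question for every family generated by affine maps from one continuous density on $\mathbb R^d$, $d\ge2$, with finite Fisher information. The log-likelihood is Fisher–Rao concave for all samples exactly when the family is Gaussian, Student with at least one degree of freedom, or Pearson type II. These are also exactly the families for which augmentation works. We then show that no smooth, complete elliptical model with free shape parameters has the property. This rigidity is absent when the center is known, and it is absent in dimension one.

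## 1 Introduction

For an observation $x\in\mathbb R^d$, twice the negative Gaussian log-likelihood is, up to a constant,
$$
f_x(\mu,\Sigma)=(x-\mu)^T\Sigma^{-1}(x-\mu)+\log\det\Sigma .
$$
Its domain is $\mathbb R^d\times\mathbb P^d$, where $\mathbb P^d$ is the manifold of positive definite matrices. This function is not geodesically convex in the product metric. Hosseini and Sra [10] therefore put
$$
y=\begin{pmatrix}x\\1\end{pmatrix},\qquad S(\mu,\Sigma)=\begin{pmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{pmatrix},\tag{1.1}
$$
and minimize sums of $y^TS^{-1}y+\log\det S$ over all of $\mathbb P^{d+1}$. The augmented problem is geodesically convex and has the same solution. It underlies their Riemannian algorithms for Gaussian mixtures.

**Difficulties and motivation.** The original parameter space already carries the Fisher–Rao metric, in which the Hessian of the population loss at the true parameter is the identity. If the loss is also convex in this metric, one geometry gives both global convexity and perfect local conditioning. For which models does this happen?

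With a known center, an infinite-dimensional class of elliptical models qualifies [7, 19]. Those proofs use the explicit geodesics of $\mathbb P^d$. With an unknown center, the geodesics depend on the density through its information integrals, and even the Gaussian manifold has curvature of both signs [18]. Convexity becomes a nonlinear integro-differential inequality for the density.

Our main observation concerns shears that fix the observation $x$. A positively weighted average of the second derivatives in these directions vanishes for every elliptical density. Convexity forces almost every term of the average to vanish, and this determines the density.

**Contributions.**

- We find all affine-invariant metrics in which the Gaussian log-likelihood is concave. They include the Fisher–Rao metric, so the extra parameter is not needed (Theorem 2).
- Our main result classifies the affine families with Fisher–Rao concave log-likelihood, and shows that they are the families that can be augmented (Theorem 4). We assume neither symmetry nor full support.
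- We show that enlarging an elliptical family by shape parameters cannot produce a complete model with this property (Theorem 9).

### 1.1 Related work

Augmentation for Student models goes back to Kent and Tyler [11]; see also [6, 12]. Zhou, Said and Berthoumieu [21] also apply it to generalized Gaussian models. By Theorem 4, it cannot be both faithful and convex there, except in the Gaussian case.

The closest earlier convexity result concerns the Cauchy family. Its parameter space is a symmetric space, on which the log-likelihood is concave [1, 17]. For convexity with a known center, see [3, 7, 19, 20].

The Fisher–Rao geometry of Gaussian and elliptical models is computed in [2, 15, 18], and the exact range of the Gaussian curvature in [5]. Calvo and Oller [4] showed that (1.1) embeds the Gaussian manifold isometrically, up to a constant factor. Concavity in the Gaussian Fisher–Rao metric can also be deduced by combining their theorem with [10]. Our main contributions are the converse and Theorem 9, for which we know of no precedent.

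## 2 Background on Fisher–Rao geometry

We assume $d\ge2$, except in the last example of Section 6.

### 2.1 Geodesic convexity

A function with values in $(-\infty,\infty]$ is *g-convex* if it is convex along every geodesic. For a model $\{p_\theta\}$, write $f_x(\theta)=-2\log p_\theta(x)$. We call the log-likelihood *g-concave* if every $f_x$ is g-convex. This is equivalent to g-concavity for every sample.

### 2.2 Affine families

A density $p$ is *regular* if it is continuous, $\sqrt p$ is weakly differentiable, and
$$
\int(1+|x|^2)\,|\nabla\sqrt p|^2\,dx<\infty .
$$
The last condition says that the Fisher information for affine maps is finite. Let $G$ be the group of affine maps with positive determinant. The *affine family* $\mathcal F_p$ consists of the images of $p$ under $G$. Thus $\mathcal F_p=G/H$, where $H$ is the stabilizer of $p$.

The closed subgroup $H$ is compact. Indeed, normalizing an unbounded sequence in $H$ would give a nonzero affine map that vanishes $p$-almost surely. So $H$ is bounded, and it is also closed under inversion.

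The Fisher–Rao metric is $4\|\partial_t\sqrt{p_t}\|_{L^2}^2$. Along the flow of an affine vector field $X$,
$$
\partial_t\sqrt{p_t}\,\big|_{t=0}=-X\cdot\nabla\sqrt p-\tfrac12(\operatorname{div}X)\sqrt p .
$$
This lies in $L^2$, and it vanishes only if the flow lies in $H$. The metric is therefore a $G$-invariant Riemannian metric on $G/H$. In particular it is smooth and complete.

### 2.3 Invariant metrics

For a curve in $\mathbb R^d\times\mathbb P^d$, put $a=\Sigma^{-1/2}\dot\mu$ and $B=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. Let $B_0$ be the traceless part of $B$. By Schur's lemma, the metrics invariant under all invertible affine maps are
$$
c_1|a|^2+c_2\operatorname{tr}B_0^2+\frac{c_3}{d}(\operatorname{tr}B)^2,\qquad c_1,c_2,c_3>0.\tag{2.1}
$$
Set
$$
\lambda=\frac{c_1}{2c_2},\qquad \Lambda=\frac{c_1}{2c_3},\qquad \gamma=\frac{\Lambda-\lambda}{d}.
$$
For a fixed observation $x$, write
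$$
z=\Sigma^{-1/2}(x-\mu),\qquad q=|z|^2,\qquad v=Bz+a,\qquad b=a^Tz .
$$

**Lemma 1.** *Along a geodesic of (2.1),*
$$
\dot q=-(z^Tv+b),\qquad \ddot q=|v|^2+\lambda b^2+(1+\gamma q)|a|^2,
$$
$$
\dot b=-|a|^2,\qquad (\log\det\Sigma)''=-\Lambda|a|^2 .
$$

*Proof.* The Euler–Lagrange equation for $\mu$ says that $\Sigma^{-1}\dot\mu$ is constant. Since $b=(x-\mu)^T\Sigma^{-1}\dot\mu$, this gives $\dot b$.

By invariance, we may check the other formulas at $(0,I)$, where $\ddot\mu=Ba$. With $C=\ddot\Sigma-B^2$, the equation for $\Sigma$ reads
$$
2c_2C+\tfrac2d(c_3-c_2)(\operatorname{tr}C)I=-c_1aa^T .
$$
Hence $C=-\lambda aa^T-\gamma|a|^2I$ and $(\log\det\Sigma)''=\operatorname{tr}C=-\Lambda|a|^2$. The first two derivatives of $\Sigma^{-1}$ are $-B$ and $B^2-C$. Therefore
$$
\dot q=-z^TBz-2a^Tz,\qquad \ddot q=z^T(B^2-C)z+4a^TBz+2|a|^2-2z^TBa ,
$$
which are the stated expressions. ∎

An elliptical family has $f_x=\rho(q)+\log\det\Sigma$ for some *generator* $\rho$. Define
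$$
u=\rho',\qquad \psi(q)=qu(q),\qquad T=u+\gamma\psi-\Lambda=u+\gamma(\psi-d)-\lambda .
$$
Where $\rho$ is twice differentiable, Lemma 1 gives
$$
\ddot f_x=u\,(|v|^2+\lambda b^2)+u'\,(z^Tv+b)^2+T(q)|a|^2 .\tag{2.2}
$$

For $z\ne0$, a *shear direction* is a tangent vector with
$$
|a|=1,\qquad a\perp z,\qquad B=-(az^T+za^T)/q .
$$
Such directions exist because $d\ge2$. They satisfy $v=0$, $b=0$ and $\operatorname{tr}B=0$, so $q$ and $\log\det\Sigma$ change only to second order. Along the corresponding geodesic,
$$
f_x(t)=f_x(0)+\tfrac12T(q)t^2+o(t^2).\tag{2.3}
$$
This expansion requires only that $\rho$ be differentiable at $q$.

## 3 The Gaussian likelihood

For the Gaussian, $u=1$, and the Fisher–Rao metric has $(c_1,c_2,c_3)=(1,\frac12,\frac12)$.

**Theorem 2.** *The Gaussian log-likelihood is g-concave in the metric (2.1) if and only if $c_1/2\le c_3\le c_2$. In the Fisher–Rao metric both inequalities are equalities, and*
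$$
\ddot f_x=|Bz+a|^2+(a^Tz)^2 .
$$

*Proof.* By (2.2) and (2.3), g-concavity is equivalent to $T(q)=1-\Lambda+\gamma q\ge0$ for all $q>0$. This means $\Lambda\le1$ and $\gamma\ge0$. ∎

Some of these metrics have the usual closed-form geodesics. Fix $s>0$, and send $(\mu,\Sigma)$ to the positive multiple of
$$
\begin{pmatrix}\Sigma+s\mu\mu^T&s\mu\\ s\mu^T&s\end{pmatrix}
$$
that has determinant one. This identifies the Gaussians with a totally geodesic submanifold of $\mathbb P^{d+1}$; the case $s=1$ is due to Lovrić, Min-Oo and Ruh [13]. Differentiating at $(0,I)$ gives $(c_1,c_2,c_3)=(2s,1,\frac1{d+1})$. The log-likelihood is thus g-concave exactly when $s\le1/(d+1)$.

### 3.1 Penalized likelihoods

**Proposition 3.** *Let $\Psi\succeq0$ and $r_1\ge0$. The conjugate penalty*
$$
\operatorname{tr}(\Psi\Sigma^{-1})+r_1(\mu_0-\mu)^T\Sigma^{-1}(\mu_0-\mu)+r_2\log\det\Sigma
$$
*is g-convex in the Gaussian Fisher–Rao metric if and only if $r_2\le r_1$.*

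*Proof.* Apply the computation in Lemma 1 with $x=\mu_0$. The second derivative is
$$
\operatorname{tr}\bigl(\Sigma^{-1/2}\Psi\Sigma^{-1/2}(B^2+aa^T)\bigr)+r_1(|v|^2+b^2)+(r_1-r_2)|a|^2 .
$$
This proves sufficiency. For necessity, fix $z\neq0$ and a shear direction, take $\Sigma=\sigma I$, and let $\sigma\to\infty$. ∎

The constraint on the hyperparameters in [10, Section 3.1] is exactly the boundary case $r_2=r_1$.

## 4 General affine families

For $\kappa>-1/(d+2)$, define
$$
p_\kappa(x)\propto\bigl(1+\kappa|x|^2\bigr)_+^{-\frac{1+d\kappa}{2\kappa}},\qquad p_0(x)\propto e^{-|x|^2/2}.
$$
For $\kappa>0$ this is the Student density with $1/\kappa$ degrees of freedom. For $\kappa<0$ it is a Pearson type II density. The lower bound on $\kappa$ says that the exponent then exceeds one, which is equivalent to regularity.

To define augmentation in general, let $R:(0,\infty)\to(-\infty,\infty]$ be finite on an open set, continuously differentiable there, and infinite elsewhere. Put
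$$
\hat f_x(S)=R(y^TS^{-1}y)+\log\det S .
$$
We say that $\mathcal F_p$ *can be augmented* if some such $R$ has the following properties.

- **(a)** $\mathcal F_p$ consists of the densities $x\mapsto\exp\bigl(-\frac12\hat f_x(S(\mu,\Sigma))\bigr)$.
- **(b)** Every $\hat f_x$ is g-convex on $\mathbb P^{d+1}$ with the metric $\operatorname{tr}\bigl((S^{-1}\dot S)^2\bigr)$.
- **(c)** The augmentation is faithful. That is, if $(\mu,\Sigma)$ is stationary for a finite convex combination $\sum_i\pi_if_{x_i}$, then $S(\mu,\Sigma)$ is stationary for $\sum_i\pi_i\hat f_{x_i}$.

**Theorem 4.** *Let $p$ be a regular density on $\mathbb R^d$, $d\ge2$. The following are equivalent.*

1. *The log-likelihood of $\mathcal F_p$ is g-concave in its Fisher–Rao metric.*
2. *$p$ is an affine image of $p_\kappa$ for some $-\frac1{d+2}<\kappa\le1$.*
3. *$\mathcal F_p$ can be augmented.*

We first show that concavity forces elliptical symmetry, and then determine the generator.

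### 4.1 Elliptical symmetry

We use the following theorem [14, Theorem 17.3]. Suppose that two points of a complete Riemannian manifold, possibly equal, are not conjugate along any geodesic. Then the space of paths between them has the homotopy type of a CW complex with one cell for each geodesic joining them. Its application to points without geodesic loops is classical; compare [9].

**Lemma 5.** *If the log-likelihood of $\mathcal F_p$ is g-concave in some complete Riemannian metric, then $\mathcal F_p$ contains a radial density.*

*Proof.* Let $\theta(t)$ be a geodesic with $\theta(0)=\theta(1)$. Concavity gives $p_{\theta(t)}\ge p_{\theta(0)}$ pointwise for $0\le t\le1$. Both sides integrate to one, so they agree, and the geodesic is constant. By the theorem above, the based loop space is contractible. Hence all homotopy groups of $G/H$ vanish.

The compact group $H$ fixes a point and an inner product. Replacing $p$ by another member of the family, we may assume $H\subseteq SO(d)$. Polar decomposition gives
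$$
G/H\cong\mathbb R^d\times\mathbb P^d\times SO(d)/H .
$$
A closed manifold of positive dimension has nonzero top homology modulo two. The connected manifold $SO(d)/H$ must therefore be a point. Thus $H=SO(d)$, and $p$ is radial. ∎

### 4.2 An identity for the shear directions

Let $p(x)=h(|x|^2)$ be regular, and put $J=\{q>0:h(q)>0\}$. The generator $\rho=-2\log h$ is locally absolutely continuous on $J$. Expectations below are under $p$.

Regularity says that $\mathbb E[u\psi+\psi^2]<\infty$. Integrating $x\cdot\nabla p$ by parts gives $\mathbb E\psi=d$. At $(0,I)$, the score in direction $(a,B)$ is
$$
u\,a^Tz+\tfrac12u\,z^TB_0z+\frac{\operatorname{tr}B}{2d}(\psi-d).
$$
Averaging its square over spheres shows that the Fisher–Rao metric has the form (2.1), with the known coefficients [15]
$$
\iota_1=\frac{\mathbb E[u\psi]}d,\qquad \iota_2=\frac{\mathbb E\psi^2}{2d(d+2)},\qquad \iota_3=\frac{\mathbb E(\psi-d)^2}{4d}.\tag{4.1}
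$$

**Lemma 6.** *For every metric (2.1),*
$$
\mathbb E[\psi T]=c_1\Bigl(d\,\frac{\iota_1}{c_1}+2\,\frac{\iota_3}{c_3}-(d+2)\frac{\iota_2}{c_2}\Bigr).
$$
*In particular, $\mathbb E[\psi T]=0$ in the Fisher–Rao metric.*

*Proof.* From $T=u+\gamma(\psi-d)-\lambda$ and $d\gamma=\Lambda-\lambda$,
$$
\mathbb E[\psi T]=d\iota_1+4d\gamma\iota_3-d\lambda=d\iota_1+4\iota_3\Lambda-(4\iota_3+d)\lambda .
$$
By (4.1), $4\iota_3+d=2(d+2)\iota_2$. Now substitute the definitions of $\lambda$ and $\Lambda$. ∎

**Lemma 7.** *Suppose that $J$ is an interval and that $(1+\gamma q)u(q)=\Lambda$ almost everywhere on $J$. Here $\gamma,\Lambda$ are any real numbers with $\lambda:=\Lambda-d\gamma>0$. Then $p(x)\propto p_\kappa(\sqrt\lambda\,x)$, where $\kappa=\gamma/\lambda>-1/(d+2)$.*

*Proof.* By continuity, $h$ vanishes at each endpoint of $J$ that lies in $(0,\infty)$. Together with integrability, this prevents $h$ from being nondecreasing on $J$. In particular $\Lambda\ne0$.

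Local integrability of $u$ now shows that $1+\gamma q$ has no zero in $J$. So $h$ is strictly monotone on $J$, hence decreasing. The left endpoint of $J$ must then be $0$, and $\Lambda>0$.

Integration gives $h\propto(1+\gamma q)^{-\Lambda/(2\gamma)}$ on $J$, read as $e^{-\Lambda q/2}$ if $\gamma=0$. The right endpoint of $J$ is $\infty$ if $\gamma\ge0$, and $-1/\gamma$ otherwise. Regularity gives the bound on $\kappa$. ∎

**Proposition 8.** *Let $p$ be regular and radial. If its log-likelihood is g-concave in a metric (2.1), then*
$$
d\,\frac{\iota_1}{c_1}+2\,\frac{\iota_3}{c_3}\ \ge\ (d+2)\frac{\iota_2}{c_2}.\tag{4.2}
$$
*Equality implies that $p$ is a rescaling of some $p_\kappa$.*

*Proof.* The curve $(0,e^{-t}I)$ is a geodesic. Hence $t\mapsto\rho(e^t)$ is convex, and $J$ is an interval. By (2.3), $T\ge0$ almost everywhere on $J$. Equivalently,
$$
(1+\gamma q)u(q)\ge\Lambda>0.\tag{4.3}
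$$
As $u$ is locally integrable, $1+\gamma q$ has no zero in $J$. It cannot be negative throughout $J$, because (4.3) would then make $h$ increasing. So it is positive, and (4.3) gives $\psi>0$ almost everywhere.

Thus $\psi T\ge0$, and Lemma 6 yields (4.2). In the case of equality, $T=0$ almost everywhere on $J$, and Lemma 7 applies. ∎

The ratios $\iota_k/c_k$ are the eigenvalues of the Fisher information in the chosen metric. Thus (4.2) constrains the conditioning of every invariant geometry in which the log-likelihood is concave.

### 4.3 Proof of Theorem 4

We begin by computing the geometry of $p_\kappa$. Here $u=(1+d\kappa)/(1+\kappa q)$, so $q\psi'=u\psi/(1+d\kappa)$. The function $q^{d/2}\psi h$ vanishes at both ends of $J$. Integrating its derivative gives
$$
4d\iota_3=\mathbb E[(\psi-d)\psi]=2\,\mathbb E[q\psi']=\frac{2d\iota_1}{1+d\kappa}.
$$
In the Fisher–Rao metric we therefore have $\Lambda=1+d\kappa$, and hence $T=(\gamma-\kappa)\psi$. Lemma 6 forces $\gamma=\kappa$, so $\lambda=1$. Wherever $f_x$ is finite, (2.2) becomes
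$$
\ddot f_x=u\Bigl[\,|v|^2+b^2-\frac{\kappa}{1+\kappa q}(z^Tv+b)^2\Bigr].\tag{4.4}
$$
For $z\ne0$, the pair $(v,b)$ ranges over all of $\mathbb R^{d+1}$. By Cauchy–Schwarz, (4.4) is nonnegative in all directions exactly when $\kappa(1+q)\le1+\kappa q$, that is, when $\kappa\le1$.

**(1) ⇒ (2).** By Lemma 5 we may take $p$ radial. The Fisher–Rao metric gives equality in (4.2), so $p$ is a rescaled $p_\kappa$. Then (4.4) gives $\kappa\le1$.

**(2) ⇒ (1).** For $0\le\kappa\le1$, this follows from (4.4). For $\kappa<0$, we must also exclude geodesics that leave the set $\{f_x<\infty\}$ and later return. Along a geodesic, choose $\beta$ with $\dot\beta=b$. Lemma 1 gives
$$
\begin{aligned}
e^{-\kappa\beta}\bigl(e^{\kappa\beta}(1+\kappa q)\bigr)''
&=\kappa\ddot q+2\kappa^2b\dot q+(\kappa\dot b+\kappa^2b^2)(1+\kappa q)\\
&=\kappa\bigl(|v-\kappa bz|^2+(1-\kappa)b^2\bigr)\le0 .
\end{aligned}
$$
So $\{t:1+\kappa q>0\}$ is an interval. The function $f_x$ is convex on this interval by (4.4), and is $+\infty$ outside it.

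For the remaining implications, we record the stationarity conditions. By equivariance it suffices to work at $(0,I)$. With $u_i=u(|x_i|^2)$, the original problem is stationary there when
$$
\textstyle\sum_i\pi_iu_ix_i=0,\qquad\sum_i\pi_iu_ix_ix_i^T=I .\tag{4.5}
$$
The augmented problem requires $\sum_i\pi_iu_iy_iy_i^T=I_{d+1}$. This adds the single equation
$$
\textstyle\sum_i\pi_iu_i=1.\tag{4.6}
$$

**(2) ⇒ (3).** This is the argument of [11, 12]. Take $R(r)=\rho(r-1)$, using the formula for the generator of $p_\kappa$ for all $r>0$. Then (a) holds. Where $R$ is finite,
$$
rR'(r)=\frac{(1+d\kappa)r}{1-\kappa+\kappa r}
$$
is positive and nondecreasing. Thus $R(e^t)$ is convex and nondecreasing. Since $\log y^TS^{-1}y$ is g-convex [10, Lemma 2] and $\log\det S$ is affine along geodesics, (b) follows. Finally, the trace of (4.5) and the identity $u+\kappa(\psi-d)=1$ give (4.6).

**(3) ⇒ (2).** By (a), we may take $p$ radial with $\rho(q)=R(1+q)$. Applying (b) along $S=e^{-t}I$ shows that $R(e^t)$ is convex. So $J$ is an interval, and $(1+q)u(q)$ is nondecreasing on it.

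Since $\mathbb E\psi=d$ and $\iota_3>0$, the function $\psi-d$ takes both signs. Take any $q_1,q_2\in J$ with $\psi(q_1)<d<\psi(q_2)$. Choose $w\in(0,1)$ with $w\psi(q_1)+(1-w)\psi(q_2)=d$. Spread weight $w$ evenly over the $2d$ points $\pm\sqrt{q_1}\,e_j$, and weight $1-w$ over the points $\pm\sqrt{q_2}\,e_j$.

This sample satisfies (4.5), so (c) gives $wu(q_1)+(1-w)u(q_2)=1$. Hence $(u-1)/(\psi-d)$ has the same value at $q_1$ and $q_2$. It is therefore a constant, say $-\kappa$, wherever $\psi\ne d$. Where $\psi=d$, the same construction with one radius gives $u=1$.

Thus $(1+\kappa q)u=1+d\kappa$ on $J$, and Lemma 7 gives $p=p_\kappa$. Monotonicity of $(1+q)u$ forces $\kappa\le1$. ∎

## 5 Models with shape parameters

Augmentation suggests another way to obtain concavity. We could embed a family in a larger statistical model and use the Fisher–Rao geodesics of that model. We show that this fails for smooth, complete elliptical models.

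Let $\mathcal T$ be a connected manifold, and let $\rho_\tau(q)$ be finite and smooth in $(q,\tau)\in[0,\infty)\times\mathcal T$. Suppose that
$$
f_x=\rho_\tau(q)+\log\det\Sigma
$$
defines a family of probability densities $e^{-f_x/2}$, indexed by $\mathcal M=\mathbb R^d\times\mathbb P^d\times\mathcal T$. We assume:

- **(i)** The scores have mean zero.
- **(ii)** Their covariance is a smooth, complete Riemannian metric on $\mathcal M$.

**Theorem 9.** *If $\dim\mathcal T\ge1$, the log-likelihood is not g-concave in this metric.*

*Proof.* Suppose that it is. Let $\mathcal N=\{(0,\sigma I,\tau)\}$, a closed connected submanifold. Each point of $\mathcal N$ is a radial density $e^{-\rho(|x|^2)/2}$, where we absorb $\sigma$ into $\rho$. It has its own $u,\psi,\iota_k$, and its own Fisher–Rao values of $\lambda,\gamma,T$. Put $m=\mathbb E\psi^2$. By (ii), $m$ and the $\iota_k$ are smooth on $\mathcal N$.

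Vectors tangent to $\mathcal N$ have radial scores, so they are orthogonal to the location and traceless scatter directions. The dilation field $D$, given by $\dot\Sigma=\Sigma$, has $df_x(D)=d-\psi$. At a point of $\mathcal N$, the normal space to the $G$-orbit therefore consists of the vectors tangent to $\mathcal N$ and orthogonal to $D$. Every such normal vector $V$ satisfies
$$
\mathbb E[df_x(V)]=\mathbb E[\psi\,df_x(V)]=0.\tag{5.1}
$$

Let $X$ be the Killing field induced by the affine vector field $x\mapsto a+\frac12Bx$. By (4.1), on $\mathcal N$ we have
$$
|X|^2=\iota_1|a|^2+mQ(B)-\tfrac14(\operatorname{tr}B)^2,\qquad Q(B)=\frac{\operatorname{tr}B_0^2}{2d(d+2)}+\frac{(\operatorname{tr}B)^2}{4d^2}.
$$
A Killing field satisfies $\nabla_XX=-\frac12\nabla|X|^2$. Write $\nabla^\perp$ for the part of a gradient normal to the orbit. The Gauss formula gives
$$
\operatorname{Hess}_{\mathcal M}f_x(X,X)=\operatorname{Hess}_{\rm orbit}f_x(X,X)+\tfrac12|a|^2df_x(\nabla^\perp\iota_1)+\tfrac12Q(B)\,df_x(\nabla^\perp m).\tag{5.2}
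$$
The first term on the right is (2.2).

*Step 1: $m$ is constant.* Given $x$, take $a=0$ and $B\ne0$ with $Bx=0$. Then (2.2) vanishes, so $df_x(\nabla^\perp m)\ge0$. This holds for all $x$, and the mean is zero by (5.1). Hence $\nabla^\perp m=0$. Since $m$ is also invariant under dilation, it is constant on $\mathcal N$.

*Step 2: the model contains all shifts of a generator.* A shear direction in (5.2) now gives
$$
T(q)+\tfrac12df_x(\nabla^\perp\iota_1)\ge0 .
$$
To average this inequality, we need $\psi\geq0$. Take $a=0$ and $B$ with $0\ne Bx\perp x$ in (5.2). By Step 1 this gives $u\ge0$. Taking $a=0$ and $B=I$ gives $\psi'\ge0$. So $\psi>0$ exactly on some half-line $(q_0,\infty)$, with $q_0\geq0$.

Let $F(q)$ denote the left side of the inequality above. Lemma 6 and (5.1) give $\mathbb E[\psi F]=0$, so $F=0$ on $[q_0,\infty)$. Define a smooth vector field on $\mathcal N$ by $Y=\gamma D-\frac12\nabla^\perp\iota_1$. Then
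$$
df_x(Y)=u(q)-\lambda-F(q),\qquad F\geq0,\qquad uF=0.\tag{5.3}
$$

We claim that $F=0$ everywhere. If $0<q<q_0$, then $u(q)$, viewed as a nonnegative function on $\mathcal N$, attains its minimum at the current point. Its derivative along $Y$ therefore vanishes. By (5.3) that derivative is $u'(q)-F'(q)=-F'(q)$. So $F$ is constant on $(0,q_0)$, and $F(q_0)=0$ proves the claim.

Along an integral curve of $Y$, the generators thus satisfy $\partial_t\rho_t=\partial_q\rho_t-\lambda(t)$. For $t\ge0$, the density at time $t$ is consequently proportional to $h(|x|^2+t)$, where $h=e^{-\rho_0/2}$.

To see that the curve exists for all $t\ge0$, introduce
$$
k=\frac{(h')^2}{h},\qquad W_sg(t)=\frac1{\Gamma(s)}\int_0^\infty q^{s-1}g(q+t)\,dq .
$$
Assumption (i) gives $\lambda=\mathbb Eu$. At time $t$, therefore,
$$
|Y|^2\le\tfrac14\mathbb Eu^2=\frac{W_{d/2}k(t)}{W_{d/2}h(t)} .
$$
Since $d\ge2$, the numerator is at most $W_{d/2}k(0)$. This is finite because $k$ is continuous and $m<\infty$. The denominator is bounded away from zero on bounded intervals. The curve thus has finite length over bounded time intervals, and completeness extends it to all $t\ge0$.

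*Step 3: the generator is determined up to scale.* Constancy of $m$ along this curve says that
$$
d(d+2)\,W_{d/2+2}k=m\,W_{d/2}h\qquad\text{on }[0,\infty).
$$
On nonnegative functions, $W_sW_{s'}=W_{s+s'}$ by Tonelli's theorem. We can cancel each factor $W_1$ by differentiating. If a factor $W_{1/2}$ remains, we apply $W_{1/2}$ once more and differentiate again. The resulting integrals are finite because $d\ge2$. This gives $d(d+2)W_2k=mh$, and hence $d(d+2)k=mh''$. In terms of $u$,
$$
u'=-cu^2,\qquad c=\frac12\Bigl(\frac{d(d+2)}m-1\Bigr).
$$

The starting point was arbitrary. So at every point of $\mathcal N$ we have $u=u_0/(1+cu_0q)$, with the same $c$ and with $u_0=u(0)\ne0$. For any vector $V$ tangent to $\mathcal N$, it follows that
$$
\partial_q\,df_x(V)=\frac{Vu_0}{u_0}\,\psi'(q).
$$
By (i), $df_x(V)$ is then a multiple of $\psi-d$. Nondegeneracy of the metric forces $\dim\mathcal N=1$, contradicting $\dim\mathcal T\ge1$. ∎

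## 6 Examples

**Unknown degrees of freedom.** Step 1 above does not use completeness. For the Student density with $\nu$ degrees of freedom, $m=d(d+2)(\nu+d)/(\nu+d+2)$, which is strictly increasing in $\nu$. Hence Fisher–Rao concavity fails when $\nu$ is estimated over any open interval, although it holds for each fixed $\nu\ge1$.

**Other metrics.** Let $\rho(q)=(d+1)\log(1+q)+\phi(q)$, where $\phi$ is smooth, convex and nondecreasing. Use the Fisher–Rao metric of the Cauchy family, which has $\lambda=\gamma=1$. By Lemma 1, $q$ is g-convex, and therefore so is $\phi(q)$. Adding the Cauchy loss shows that $f_x$ is g-convex. So an infinite-dimensional class of families is g-concave in *some* invariant metric. The rigidity in Theorem 4 comes from using the model's own metric.

**Dimension one.** Theorem 4 fails for $d=1$. Consider the logistic density $e^{-\varphi}$, with $\varphi'(z)=\tanh(z/2)$. Its standard information constants give $\iota_1=1/3$ and $\iota_3=(\pi^2+3)/36$, so $\Lambda=6/(\pi^2+3)<\frac12$. Formula (2.2) holds with $\gamma=0$ and $\lambda=\Lambda$, and it becomes
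$$
\ddot f_x=\frac{\varphi'}{2z}(v-a)^2+\frac{\varphi''}2(v+a)^2-\Lambda(1-z\varphi')a^2 .
$$
Here $\varphi'/z\ge\varphi''$, and
$$
\varphi''=\tfrac12(1-\varphi'^2)\ge\tfrac12(1-z\varphi')_+ .
$$
Thus $\ddot f_x\ge\bigl(\varphi''-\Lambda(1-z\varphi')\bigr)a^2\ge0$, and the logistic log-likelihood is Fisher–Rao concave.

## 7 Conclusions and future work

Among regular affine families in dimension at least two, augmentation succeeds exactly when the log-likelihood is already Fisher–Rao concave. This singles out the Gaussian, Student ($\nu\ge1$) and Pearson type II laws. It characterizes them through the geometry of the likelihood, whereas the classical characterizations surveyed in [8] use the form of its maximizer.

Theorem 4 treats a single affine orbit of arbitrary shape, and Theorem 9 treats families of elliptical orbits. We have not settled the case of finite-dimensional models that combine shape parameters with non-elliptical orbits. It also remains to be tested whether the metrics of Theorem 2 speed up mixture fitting in practice.

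## References

[1] C. Auderset, C. Mazza and E. A. Ruh. Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.* 93, 2005.

[2] M. Berkane, K. Oden and P. M. Bentler. Geodesic estimation in elliptical distributions. *J. Multivariate Anal.* 63, 1997.

[3] F. Bouchard, A. Breloy, A. Collas, A. Renaux and G. Ginolhac. The Fisher–Rao geometry of CES distributions. arXiv:2310.01032.

[4] M. Calvo and J. M. Oller. A distance between multivariate normal distributions based in an embedding into the Siegel group. *J. Multivariate Anal.* 35, 1990.

[5] B. Cortés Oyarce and M. Petrache. Sectional curvature of the Fisher–Rao metric: Gaussian models, exponential families and Gaussian mixtures. arXiv:2612.04621.

[6] L. Dümbgen, M. Pauly and T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys* 9, 2015.

[7] L. Dümbgen and D. E. Tyler. Geodesic convexity and regularized scatter estimators. arXiv:1607.05455.

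[8] M. Duerinckx, C. Ley and Y. Swan. Maximum likelihood characterization of distributions. arXiv:1207.2805.

[9] D. Gromoll and W. Meyer. On complete open manifolds of positive curvature. *Ann. of Math.* 90, 1969.

[10] R. Hosseini and S. Sra. An alternative to EM for Gaussian mixture models: batch and stochastic Riemannian optimization. arXiv:1706.03267.

[11] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.

[12] J. T. Kent, D. E. Tyler and Y. Vardi. A curious likelihood identity for the multivariate t-distribution. *Comm. Statist. Simulation Comput.* 23, 1994.

[13] M. Lovrić, M. Min-Oo and E. A. Ruh. Multivariate normal distributions parametrized as a Riemannian symmetric space. *J. Multivariate Anal.* 74, 2000.

[14] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[15] A. F. S. Mitchell. The information matrix, skewness tensor and α-connections for the general multivariate elliptic distribution. *Ann. Inst. Statist. Math.* 41, 1989.

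[16] C. R. Rao. Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* 37, 1945.

[17] P. Ševera. The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.

[18] L. T. Skovgaard. A Riemannian geometry of the multivariate normal model. *Scand. J. Statist.* 11, 1984.

[19] S. Sra and R. Hosseini. Conic geometric optimization on the manifold of positive definite matrices. *SIAM J. Optim.* 25, 2015.

[20] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60, 2012.

[21] J. Zhou, S. Said and Y. Berthoumieu. Riemannian information gradient methods for the parameter estimation of ECD: some applications in image processing. arXiv:2011.02806.
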